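# The optimal convergence rate of model reduction for slowly switched linear systems with sectorial modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the error of model order reduction can decrease with the reduced order $r$, for linear switched systems with coupling matrices and a minimal dwell time $\mu$. The error is the $L_2$ gain over all admissible switching signals. We take the worst case over systems of arbitrary dimension with bounded input, output and coupling matrices. Their state matrices lie in a nontrivial, uniformly sectorial family that is closed under transposition and direct sums.

For every sufficiently long dwell time, the best possible error is $r^{-\beta_*-1/2+o(1)}$. Here $\beta_*$ solves a scalar equation involving only the Gramians of a single dwell interval. The lower bound applies to every reduced switched system. The upper bound is attained by truncation followed by a random correction. For shorter dwell times, as long as a dwell interval followed by a switch is a uniform strict contraction, we prove algebraic upper and lower bounds with different exponents.

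For two symmetric modes with decay rate $a$ and contractive coupling, the exact formula holds whenever $a\mu\ge 1/4$, and $\beta_*\sim 2a\mu/\log(a\mu)$ as $a\mu\to\infty$. An example shows that balanced truncation with coupled Lyapunov Gramians can miss the optimal exponent by $1/2$.

## 1 Introduction

Model order reduction (MOR) is useful when a small model can reproduce a large one, with an order that depends on the accuracy and not on the original dimension. For time-invariant systems of parabolic type this is well understood. Quadrature of the resolvent integral gives accuracy $\varepsilon$ with a number of states that is polylogarithmic in $1/\varepsilon$ (see [10]).

A linear switched system (LSS) moves between finitely many such subsystems, and a coupling matrix acts on its state at each switch. Gosea, Petreczky, Antoulas and Fiter [1] proposed to reduce an LSS by balancing one pair of Gramians for each mode. These Gramians collect the contributions of all switching sequences, level by level, and the error analysis assumes a minimal dwell time. This leaves open how many states are needed, how that number depends on the dwell time, and whether truncation makes the best use of them.

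Error bounds in terms of neglected singular values are available in several settings (see [2, 3, 4]). Low-rank switching is treated in [5], a posteriori estimates for optimal control in [6], and moment matching in [7]. Low-rank approximability of generalized Lyapunov equations is studied in [8, 9]. To our knowledge, no exact dimension-independent convergence rate has been established for the reduction of an LSS under a dwell time.

We obtain such a rate. Consider $D$ modes with state matrices in a family $\mathcal A$ satisfying Assumption 2.1, coupling matrices of norm at most $\kappa$, and dwell time $\mu$. Let $E_r$ be the worst-case error of the best reduced model of order $r$. Let $\beta_*$ be the root of

$$
\kappa^2(D-1)^{\beta}\,\sup_P\big(\operatorname{tr}P^{1/(1+\beta)}\big)^{1+\beta}=1,\qquad P=\sum_{t\ge\mu}\pi_t\,e^{At}bb^Te^{A^Tt},
$$

where $A\in\mathcal A$, $\|b\|=1$ and $\pi$ is a finitely supported probability distribution. The main result is that

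$$
E_r=r^{-\beta_*-1/2+o(1)}\qquad\text{whenever }\beta_*\ge1 .
$$

The condition $\beta_*\ge1$ holds for all sufficiently long dwell times. Thus no finite dwell time restores the fast convergence of the individual modes. Some restriction on the dwell time is necessary: in one example, which we solve completely, the exponent is $\min\{2\beta_*,\beta_*+1/2\}$.

The proof uses several known ideas. The truncation step is a variant of the tensor-train SVD [11]. Entrywise low-rank approximation through the Johnson–Lindenstrauss lemma [12] appears in [13] for matrices and in [14] for tensor trains. The constant in [14] grows superexponentially with the number of factors, which here is the number of switches. We therefore sketch only the truncation residuals, using nested embeddings of the kind studied in [15, 16]. Lemma 3.2 is related to factorizations of Schur multipliers on Schatten classes [17]. The gain of $r^{-1/2}$ through randomness is reminiscent of Kashin's results on widths [18].

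Section 2 defines the systems and the approximation problem. Section 3 introduces the Gramians of a single dwell interval and relates them to longer switching sequences. Section 4 contains the lower bound, the reduction procedure, the error bound and the stability of the reduced model. Two examples are treated in Section 5, and Section 6 concludes.

## 2 Linear switched systems

**Definition 2.1.** An LSS $\Sigma$ with modes $q\in\{1,\dots,D\}$, $D\ge2$, and with $m$ inputs and $p$ outputs is given by

$$
\dot x=A_qx+B_qu,\qquad y=C_qx,\qquad x(0)=0 .
$$

The state lies in $\mathbb R^{n_q}$ while mode $q$ is active. At a switch from $q$ to $q'$ it is replaced by $K_{q,q'}x$. The *order* of $\Sigma$ is $\max_q n_q$.

A switching signal is a sequence $(q_1,t_1)(q_2,t_2)\ldots$ of modes and durations with $q_j\ne q_{j+1}$. If the sequence is finite, its last duration is infinite. The signal has dwell time $\mu>0$ if $t_j\ge\mu$ for all $j$. We write

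$$
\|\Sigma-\hat\Sigma\|_\mu=\sup\frac{\|y-\hat y\|_{L_2}}{\|u\|_{L_2}},
$$

where the supremum is over all nonzero inputs and all signals with dwell time $\mu$. Vector and matrix norms are Euclidean and spectral, and $\sigma_j$ denotes the $j$th largest singular value.

Put $\Delta=D-1$. A switch from $q$ to $q'$ has the *increment* $i=q'-q \bmod D$, so that $i\in\{1,\dots,\Delta\}$. As in [1, Section 3.4], we stack the modes. Let $\mathbf A=\operatorname{diag}(A_1,\dots,A_D)$ and $\mathbf C=[C_1\ \cdots\ C_D]$. Let $\mathbf B_q$ contain $B_q$ in block $q$, and let $\mathbf K_i$ contain $K_{q,q+i}$ in block $(q+i,q)$ for each $q$. All other blocks are zero.

The input-output operator is a sum $\sum_{k\ge-1}\mathcal G_k$. The term $\mathcal G_{-1}$ acts within each interval, by convolution with $\mathbf Ce^{\mathbf At}\mathbf B_q$. For $k\ge0$, the term $\mathcal G_k$ connects intervals that are separated by $k$ complete intervals. Its kernel is

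$$
\mathbf Ce^{\mathbf At}\,(\mathbf K_{i_k}e^{\mathbf At_k})\cdots(\mathbf K_{i_1}e^{\mathbf At_1})\,\mathbf K_{i_0}e^{\mathbf A\tau}\mathbf B_q. \tag{2.1}
$$

Here $\tau$ is the time remaining in the input interval, $t$ is the time elapsed in the output interval, and $t_1,\dots,t_k$ are the durations in between. Each $\mathcal G_k$ occupies one block diagonal with respect to the intervals. Hence its norm is the supremum of the norms of its blocks.

**Assumption 2.1.** Let $\kappa>0$, and let $\mathcal A$ be a nonempty set of real square matrices with the following properties.

1. $\mathcal A$ is closed under transposition and block-diagonal sums.
2. There are $a,L>0$ and $\theta\in(0,\pi/2)$ such that $\|e^{Az}\|\le Le^{-a\operatorname{Re}z}$ for all $A\in\mathcal A$ and $|\arg z|\le\theta$.
3. $\rho:=\kappa\sup\{\|e^{At}\|:A\in\mathcal A,\ t\ge\mu\}<1$.
4. Either $D\ge3$, or some member of $\mathcal A$ is not a multiple of the identity.

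**Remark 2.1.** Conditions 1 and 2 hold for the symmetric matrices $A\preceq-aI$. They also hold for the family generated by any finite set of Hurwitz matrices. Condition 3 is a dwell time condition, and condition 4 excludes a degenerate case.

**Definition 2.2.** Let $\mathcal S$ be the class of all LSS, of any order, with $A_q\in\mathcal A$, $\|K_{q,q'}\|\le\kappa$, $\|B_q\|\le1$ and $\|C_q\|\le1$. The optimal worst-case error is

$$
E_r=\sup_{\Sigma\in\mathcal S}\ \inf_{\hat\Sigma}\ \|\Sigma-\hat\Sigma\|_\mu ,
$$

where $\hat\Sigma$ ranges over all LSS of order at most $r$. It need not belong to $\mathcal S$.

Assumption 2.1 is in force from now on. Positive constants $c,C$ may depend on $\mathcal A,D,\kappa,\mu,m,p$ and on the parameter $\beta$ below. They never depend on the individual system, its dimension, the reduced order or the accuracy.

## 3 Gramians of a single dwell interval

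### 3.1 Setup and notations

We need the following form of a standard quadrature result (compare [10]).

**Lemma 3.1.** For $0<\varepsilon<1/2$ there are $d\le C\log^2(1/\varepsilon)$, a matrix $F\in\mathbb R^{d\times d}$ with $F+F^T\preceq-aI$, and a vector $g\in\mathbb R^d$ with the following properties. The components of $f(t)=e^{Ft}g$ satisfy $|f_l(t)|\le e^{-at/2}$. For each $A\in\mathcal A$ there are real matrices $R_l$ with $\|R_l\|\le C$ such that

$$
S_A(t)=\sum_{l=1}^d f_l(t)R_l,\qquad \omega(t)=\|e^{At}-S_A(t)\|
$$

satisfy $\|\omega\|_{L_1}\le\varepsilon$, $\|\omega\|_{L_2}\le\varepsilon$ and $\sup_{t\ge\mu}\omega(t)\le\varepsilon$.

**Proof of Lemma 3.1.** The Laplace transform along the ray of argument $-\theta$ gives

$$
\|(zI-A)^{-1}\|\le L/\operatorname{Re}\big((z+a)e^{-\mathrm i\theta}\big)
$$

whenever the denominator is positive. Put $z(x)=-a/2+(e^x-1)e^{\mathrm i(\pi+\theta)/2}$ for $x\ge0$. Then $\operatorname{Re}z(x)\le-ce^x$ and $\|(z(x)I-A)^{-1}\|\le Ce^{-x}$. For $t>0$, Cauchy's formula reads

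$$
e^{At}=\frac1\pi\operatorname{Im}\int_0^\infty e^{z(x)t}(z(x)I-A)^{-1}z'(x)\,dx .
$$

By a Neumann series, there is a fixed $h>0$ such that the integrand is analytic and bounded by $C\exp(-cte^x)$ on the disc of radius $h$ about each $x\ge0$. Apply the $n$-point Gauss rule on each of the first $n$ intervals of length $h$, and discard the rest. Comparison with Taylor polynomials at the midpoints gives

$$
\omega(t)\le Cn4^{-n}e^{-ct}+C\int_{nh}^\infty\exp(-cte^x)\,dx .
$$

All three norms of this bound are $O(e^{-cn})$, so $n=O(\log(1/\varepsilon))$ suffices. The $f_l$ are the real and imaginary parts of $e^{z(x)t}$ at the $n^2$ nodes, and $F$ consists of the corresponding $2\times2$ blocks. ∎

### 3.2 The characteristic equation

**Definition 3.1.** A *one-interval Gramian* is a matrix

$$
P=\sum_t\pi_t\,e^{At}bb^Te^{A^Tt},
$$

where $A\in\mathcal A$, $\|b\|=1$ and $\pi$ is a finitely supported probability distribution on $[\mu,\infty)$. For $\beta\ge0$, write $\gamma=1/(1+\beta)$ and set

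$$
Z(\beta)=\kappa^2\Delta^\beta\sup_P(\operatorname{tr}P^\gamma)^{1/\gamma}. \tag{3.1}
$$

**Proposition 3.1.** The equation $Z(\beta)=1$ has a unique root $\beta_*\in(0,\infty)$, and $Z(\beta)>1$ exactly when $\beta>\beta_*$. For fixed $\mathcal A,D,\kappa$, we have $\beta_*\ge1$ for all sufficiently large $\mu$.

**Proof of Proposition 3.1.** The matrix with columns $\sqrt{\pi_t}e^{At}b$ is within $\varepsilon$ of a matrix of rank at most $d$, by Lemma 3.1. Hence $\sigma_j(P)\le Ce^{-c\sqrt j}$, and $Z$ is finite.

The function $Z$ is nondecreasing, and it is log-convex by Hölder's inequality. It is therefore continuous on $[0,\infty)$, with $Z(0)=\rho^2<1$. By condition 4, either $\Delta\ge2$ or some $P$ has rank at least two. In both cases $Z(\beta)\to\infty$. Log-convexity now gives the first assertion.

Finally, write $e^{At}b=e^{A(t-\mu+1)}e^{A(\mu-1)}b$. For $\mu\ge1$, this bounds $Z(1)$ by $L^2e^{-2a(\mu-1)}$ times its finite value at dwell time $1$. ∎

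### 3.3 From one interval to level k

A maximizer in (3.1) provides an expansion of $e^{At}$ that can be iterated without losing a constant factor at each switch. This is the only step that needs $\beta\ge1$ in an essential way.

**Lemma 3.2.** Let $\beta\ge1$, and let $T_t$, $t\in\mathcal T$, be finitely many real $n\times n$ matrices. For a probability vector $\pi$ and a matrix $X\succeq0$ of trace one, put

$$
\Gamma_{t,t'}=\sqrt{\pi_t\pi_{t'}}\operatorname{tr}(T_tXT_{t'}^T).
$$

Let $z>\max_{\pi,X}(\operatorname{tr}\Gamma^\gamma)^{1/\gamma}$. Then there are matrices $G_j$ and linear functionals $\varphi_j$, at most $\dim\operatorname{span}\{T_t\}$ of each, such that for all $t\in\mathcal T$ and $y\in\mathbb R^n$,

$$
T_t=\sum_j\varphi_j(T_t)G_j,\qquad\sum_j\varphi_j(T_t)^2\le1,\qquad\Big(\sum_j\|G_jy\|^{2/\beta}\Big)^\beta\le z\|y\|^2. \tag{3.2}
$$

**Proof of Lemma 3.2.** We may assume that some $T_t$ is nonzero. For $\eta>0$, maximize

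$$
\gamma^{-1}\log\operatorname{tr}\Gamma^\gamma+\eta\sum_t\log\pi_t+\eta\log\det X .
$$

The maximum is attained with $\pi>0$ and $X\succ0$. On this set $\Gamma$ has constant rank $\dim\operatorname{span}\{T_t\}$, so the objective is smooth. At a maximizer, write $\Gamma=\sum_j\lambda_ju_ju_j^T$ with $\lambda_j>0$ and orthonormal $u_j$. Put

$$
\zeta=\sum_j\lambda_j^\gamma,\qquad w_j=\lambda_j^\gamma/\zeta,\qquad Y_j=\sum_t\sqrt{\pi_t}\,u_j(t)T_t .
$$

The differential of the first term of the objective is $\zeta^{-1}\sum_j\lambda_j^{\gamma-1}u_j^T(d\Gamma)u_j$. The Lagrange conditions are therefore

$$
\sum_j\frac{w_ju_j(t)^2}{\pi_t}+\frac{\eta}{\pi_t}=1+\eta|\mathcal T|,\qquad
\frac1\zeta\sum_j\lambda_j^{\gamma-1}Y_j^TY_j+\eta X^{-1}=(1+\eta n)I. \tag{3.3}
$$

The multipliers on the right are found by pairing with $\pi$ and $X$, respectively.

Since $X\succ0$, every $u\in\ker\Gamma$ satisfies $\sum_t\sqrt{\pi_t}u(t)T_t=0$. Thus $\sqrt{\pi_t}T_t=\sum_ju_j(t)Y_j$. Define

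$$
G_j=w_j^{-1/2}Y_j,\qquad\varphi_j(T)=w_j^{1/2}\lambda_j^{-1}\operatorname{tr}(TXY_j^T).
$$

Then $\varphi_j(T_t)=\sqrt{w_j/\pi_t}\,u_j(t)$. This gives the expansion in (3.2), and (3.3) gives $\sum_j\varphi_j(T_t)^2\le1+\eta|\mathcal T|$.

Next use Jensen's inequality with the weights $w_j$, the identity $\gamma\beta=1-\gamma$, and (3.3):

$$
\Big(\sum_j\|G_jy\|^{2/\beta}\Big)^\beta
=\Big(\sum_jw_j\big(w_j^{-\beta}\|Y_jy\|^2\big)^{1/\beta}\Big)^\beta
\le\sum_jw_j^{-\beta}\|Y_jy\|^2\le(1+\eta n)\zeta^{1/\gamma}\|y\|^2 .
$$

Divide $\varphi_j$ by $(1+\eta|\mathcal T|)^{1/2}$, multiply $G_j$ by the same number, and take $\eta$ small. ∎

Now fix $\Sigma\in\mathcal S$, $\beta\ge1$ and a small $\varepsilon>0$. Put

$$
\Lambda=\log(1/\varepsilon),\qquad N=\lceil\Lambda/\log(1/\rho)\rceil,\qquad S=S_{\mathbf A},\qquad\mathcal E=\operatorname{span}\{f_1,\dots,f_d\}.
$$

There is a set $\mathcal T\subset[\mu,\infty)$ with $|\mathcal T|\le(2N+3)^d$ such that

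$$
\sup_{t\ge\mu}|v(t)|\le(1+1/N)\max_{t\in\mathcal T}|v(t)|\qquad\text{for all }v\in\mathcal E. \tag{3.4}
$$

Indeed, give $\mathcal E$ the supremum norm on $[\mu,\infty)$. The point evaluations lie in the dual unit ball. A maximal $1/(N+1)$-separated set of them satisfies (3.4), and comparison of volumes bounds its size.

A *letter* is a pair $\ell=(i,t)$ of an increment and a duration $t\ge\mu$. Put $T_\ell=\mathbf K_iS(t)$ and $\mathcal L=\{1,\dots,\Delta\}\times\mathcal T$. Call a matrix function of $\ell$ *admissible* if, for each $i$, its entries belong to $\mathcal E$.

**Proposition 3.2.** Let $\nu=\Delta d$. For sufficiently small $\varepsilon$ there are admissible functions $\phi,\phi'$ with values in $\mathbb R^\nu$, and matrices $G_\alpha,G'_\alpha$, such that for $\ell\in\mathcal L$,

$$
T_\ell=\sum_{\alpha=1}^\nu\phi_\alpha(\ell)G_\alpha,\qquad T_\ell^T=\sum_{\alpha=1}^\nu\phi'_\alpha(\ell)G'_\alpha,\qquad\|\phi(\ell)\|\le1,\quad\|\phi'(\ell)\|\le1, \tag{3.5}
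$$

and such that the following holds. For unit vectors $b,c$ and $k\le N$, define

$$
\begin{aligned}
\mathcal R_0&=b,&\mathcal R_j&=[G_1\mathcal R_{j-1}\ \cdots\ G_\nu\mathcal R_{j-1}],\\
\mathcal O_k&=c,&\mathcal O_{j-1}&=[G'_1\mathcal O_j\ \cdots\ G'_\nu\mathcal O_j].
\end{aligned}
$$

Then, for $0\le j\le k$ and $s\ge1$,

$$
\sigma_{s+1}(\mathcal O_j^T\mathcal R_j)\le C\,Z(\beta)^{k/2}s^{-\beta}. \tag{3.6}
$$

The matrices $\mathcal R_j\mathcal R_j^T$ and $\mathcal O_j\mathcal O_j^T$ play the role of the level Gramians of [1]. The integral over each duration has been replaced by the expansion (3.5).

**Proof of Proposition 3.2.** Consider first the family $e^{\mathbf At}$, $t\in\mathcal T$. Its matrix $\Gamma$ has the same nonzero eigenvalues as the one-interval Gramian $P$ built from $I\otimes\mathbf A\in\mathcal A$, the unit vector $\operatorname{vec}X^{1/2}$, and $\pi$.

Passing to the family $S(t)$ changes the square root of each eigenvalue by at most $\varepsilon$, and leaves at most $d$ nonzero eigenvalues. Since $2\gamma\le1$, the new matrix satisfies

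$$
\operatorname{tr}\Gamma^\gamma\le\operatorname{tr}P^\gamma+d\varepsilon^{2\gamma}.
$$

We have $Nd\varepsilon^{2\gamma}\to0$. For small $\varepsilon$, Lemma 3.2 thus applies to $S(t)$ with $z=(1+1/N)\sup_P(\operatorname{tr}P^\gamma)^{1/\gamma}$.

For $\alpha=(i',j)$, put $G_\alpha=\mathbf K_{i'}G_j$ and $\phi_\alpha(i,t)=\delta_{ii'}\varphi_j(S(t))$, padding with zeros if necessary. Then

$$
\Big(\sum_\alpha\|G_\alpha y\|^{2/\beta}\Big)^\beta\le Z'\|y\|^2,\qquad Z'=(1+1/N)Z(\beta). \tag{3.7}
$$

Because $\mathbf A^T\in\mathcal A$, the same argument applies to $S(t)^T$. Taking $G'_\alpha=G'_j\mathbf K_{i'}^T$ gives the second expansion in (3.5), again with the bound (3.7).

By induction, the $(2/\beta)$th powers of the column norms of $\mathcal R_j$ sum to at most $Z'^{\,j/\beta}$. The eigenvalues of $\mathcal R_j^T\mathcal R_j$ majorize its diagonal, and $x^{1/\beta}$ is concave. Hence the same bound holds with singular values in place of column norms. The argument for $\mathcal O_j$ is identical, so

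$$
\sigma_l(\mathcal R_j)\le Z'^{\,j/2}l^{-\beta/2},\qquad\sigma_l(\mathcal O_j)\le Z'^{\,(k-j)/2}l^{-\beta/2}.
$$

Now use $\sigma_{2l-1}(\mathcal O_j^T\mathcal R_j)\le\sigma_l(\mathcal O_j)\sigma_l(\mathcal R_j)$ with $l=\lceil s/2\rceil$, together with $(1+1/N)^k\le e$. ∎

## 4 Main results

### 4.1 A lower bound for all reduced models

The system constructed next records the increments and durations of $k$ intervals in a tensor product. It then compares this record with the following $k$ intervals.

**Theorem 4.1.** Under Assumption 2.1, for every $\beta>\beta_*$ there is $c>0$ such that $E_r\ge c\,r^{-\beta-1/2}$ for all $r\ge1$.

**Proof of Theorem 4.1.** Since $Z(\beta)>1$, there is a one-interval Gramian $P$, with data $A\in\mathbb R^{n\times n}$, $b$ and $\pi$, such that

$$
\mathbf P=\frac{\kappa^2}{\Delta}I_\Delta\otimes P\qquad\text{satisfies}\qquad\operatorname{tr}\mathbf P^\gamma>1 .
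$$

Let $V=\mathbb R^\Delta\otimes\mathbb R^n$, $\psi_{i,t}=\kappa\,e_i\otimes e^{At}b$ and $\pi_{i,t}=\pi_t/\Delta$. Then $\mathbf P=\sum\pi_{i,t}\psi_{i,t}\psi_{i,t}^T$. For a word $\mathbf w=(i_1,t_1)\cdots(i_k,t_k)$ with durations in the support of $\pi$, put

$$
\psi_{\mathbf w}=\psi_{i_1,t_1}\otimes\cdots\otimes\psi_{i_k,t_k},\qquad\pi_{\mathbf w}=\prod_j\pi_{i_j,t_j}.
$$

*The system.* All modes have the same state space, the orthogonal sum of stages $X_0,\dots,X_{2k+1}$. Here $X_0=\mathbb R^n$ and $X_j=V^{\otimes j}$ for $1\le j\le k$, while $X_{2k+1-j}$ is a copy of $X_j$. On $X_0,\dots,X_k$ the state matrix acts as $A$ on the last factor $\mathbb R^n$. On the remaining stages it acts as $A^T$ on that factor.

The first input enters through $b\in X_0$, and the first output is $b^T$ applied to $X_{2k+1}$. Other inputs and outputs are unused. A switch with increment $i$ erases the last stage and maps every other stage to the next one, as follows.

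- From $X_0$ to $X_1$, it acts by $x\mapsto\kappa(b^Tx)\,e_i\otimes b$.
- From $X_{j-1}$ to $X_j$, $2\le j\le k$, it acts by $x\mapsto\kappa\,x\otimes e_i\otimes b$.
- From $X_k$ to $X_{k+1}$, it acts by $\kappa I$.
- From $X_{2k+1-j}$ to $X_{2k+2-j}$, $1\le j\le k$, it acts by the transpose of the map from $X_{j-1}$ to $X_j$.

This system $\Sigma_k$ belongs to $\mathcal S$.

*The tests.* For two words $\mathbf w=(i_j,t_j)_j$ and $\mathbf v=(i'_j,t'_j)_j$, use the following signal.

1. Wait for time $\mu$.
2. For $j=1,\dots,k$, switch with increment $i_j$ and wait for time $t_j$.
3. Switch with increment $1$.
4. For $j=k,\dots,1$, wait for time $t'_j$ and switch with increment $i'_j$. Then stay in the last mode.

Choose the initial mode so that step 2 ends in mode $1$. Let $\chi(t)=b^Te^{At}b$, with norm $\|\chi\|$ in $L_2(0,\mu)$. Apply the input $\chi(\mu-t)/\|\chi\|$ in step 1 and zero afterwards. Pair the output during the first $\mu$ time units of the last interval with $\chi/\|\chi\|$.

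After step 2 the state of $\Sigma_k$ is $\|\chi\|\psi_{\mathbf w}$. Step 4 pairs its factors, one at a time, with those of $\psi_{\mathbf v}$. The test value is therefore

$$
M_{\mathbf v,\mathbf w}=c_0\langle\psi_{\mathbf v},\psi_{\mathbf w}\rangle,\qquad c_0=\kappa\|\chi\|^2>0. \tag{4.1}
$$

Let $\hat\Sigma$ have order at most $r$. Its state after step 2 depends only on $\mathbf w$. Its test value is a linear functional of that state, and the functional depends only on $\mathbf v$. So its test matrix $\hat M$ has rank at most $r$.

The matrix $[\sqrt{\pi_{\mathbf v}\pi_{\mathbf w}}\,M_{\mathbf v,\mathbf w}]$ has the same nonzero singular values as $c_0\mathbf P^{\otimes k}$. By the Eckart–Young theorem,

$$
\|\Sigma_k-\hat\Sigma\|_\mu^2\ge\sum_{\mathbf v,\mathbf w}\pi_{\mathbf v}\pi_{\mathbf w}|M_{\mathbf v,\mathbf w}-\hat M_{\mathbf v,\mathbf w}|^2\ge c_0^2\sum_{j>r}\sigma_j(\mathbf P^{\otimes k})^2. \tag{4.2}
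$$

*The choice of $k$.* The trace of $(\mathbf P^{\otimes k})^\gamma$ grows exponentially in $k$, whereas the number of distinct eigenvalues grows polynomially. Hence some $\mathbf P^{\otimes k_0}$ has an eigenvalue $\lambda$ whose multiplicity $n_0$ satisfies $n_0\lambda^\gamma\ge1$. Since $\lambda\le\rho^{2k_0}<1$, we have $n_0\ge2$.

Choose $l$ with $2r\le n_0^l<2n_0r$, and put $k=k_0l$. At least $2r$ eigenvalues of $\mathbf P^{\otimes k}$ equal $\lambda^l\ge(2n_0r)^{-1-\beta}$. Thus (4.2) gives $E_r\ge c_0\sqrt r\,(2n_0r)^{-1-\beta}$. ∎

### 4.2 Truncation and random correction

We return to the notation of Section 3.3. A *chain of width $s$* is a scalar function $M_k(\ell_k)\cdots M_1(\ell_1)$ whose factors are admissible and have at most $s$ rows and columns. A sum of chains of the same length is a chain, with the sum of the widths. The task is to approximate

$$
h(\ell_1,\dots,\ell_k)=c^TT_{\ell_k}\cdots T_{\ell_1}b,\qquad\|b\|=\|c\|=1,\quad1\le k\le N, \tag{4.3}
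$$

by a narrow chain.

We use the Johnson–Lindenstrauss lemma [12] in the following form. There is an absolute constant $C_0$ such that, for any $M$ vectors in a Euclidean space and any $s$ with $\delta=C_0\sqrt{\log(2M)/s}\le1$, some linear map into $\mathbb R^s$ preserves their squared norms up to factors in $[1-\delta,1+\delta]$.

Call a linear map on $(\mathbb R^\nu)^{\otimes k}$ *nested of width $s$* if it is the last term of a recursion $J^{(0)}=1$, $J^{(j)}=\Phi_j(I_\nu\otimes J^{(j-1)})$, in which each $\Phi_j$ has $s$ rows.

**Lemma 4.1.** For any $M$ vectors $v\in(\mathbb R^\nu)^{\otimes k}$ and any $s\ge1$, there is a nested map $J$ of width $s$ such that each of them satisfies

$$
\big|\|Jv\|^2-\|v\|^2\big|\le2C_0k\sqrt{\log(2M\nu^k)/s}\ \|v\|^2 .
$$

**Proof of Lemma 4.1.** Put $\delta=C_0\sqrt{\log(2M\nu^k)/s}$. If $k\delta>1$, take $J=0$. Otherwise choose the $\Phi_j$ in turn. The vector $(I\otimes J^{(j)})v$ is obtained by applying $\Phi_j$ separately to $\nu^{k-j}$ blocks of $(I\otimes J^{(j-1)})v$. There are at most $M\nu^k$ such blocks in total, so $\Phi_j$ can be chosen with distortion $\delta$ on all of them. The accumulated factors lie between $(1-\delta)^k\ge1-k\delta$ and $(1+\delta)^k\le1+2k\delta$. ∎

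**Procedure 4.1.** Given $h$ as in (4.3) and $s\ge1$, set $\hat R_0=b$ and $\xi_0=1$.

1. For $j=1,\dots,k$, form
$$
\tilde R_j=[G_1\hat R_{j-1}\ \cdots\ G_\nu\hat R_{j-1}],\qquad H_j=\mathcal O_j^T\tilde R_j .
$$
Let $V_j$ contain the $s$ leading right singular vectors of $H_j$, or all of them if there are fewer. Put $\hat R_j=\tilde R_jV_j$ and $W_j=H_j(I-V_jV_j^T)$.

2. Define the following functions of the letters, with $y_k=1$:
$$
x_j=\phi(\ell_j)\otimes\xi_{j-1},\qquad\xi_j=V_j^Tx_j,\qquad y_j=\phi'(\ell_{j+1})\otimes\cdots\otimes\phi'(\ell_k).
$$

3. For $1\le j<k$, choose $J_j$ by Lemma 4.1 for the vectors $y_j\pm W_jx_j/\|W_j\|$ arising from all words in $\mathcal L^k$. If $W_j=0$, take $J_j=0$.

4. Return
$$
\hat h=c^T\hat R_k\xi_k+\sum_{j=1}^{k-1}(J_jy_j)^T(J_jW_jx_j). \tag{4.4}
$$

The first term in (4.4) is a truncation by Hankel singular values. The other terms restore a compressed copy of what was discarded.

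**Lemma 4.2.** The function $\hat h$ is a chain of width $ks$. For all increments and all durations $t_j\ge\mu$,

$$
|h-\hat h|\le C\Lambda^4Z(\beta)^{k/2}s^{-\beta-1/2}.
$$

**Proof of Lemma 4.2.** The vector $\xi_j$ is a product of the admissible matrices $V_l^T(\phi(\ell_l)\otimes I)$, in the order $l=j,\dots,1$. Since $J_j$ is nested, $(J_jy_j)^T$ is a product of admissible matrices in $\ell_k,\dots,\ell_{j+1}$. Also,

$$
J_jW_jx_j=\big[J_jW_j(\phi(\ell_j)\otimes I)\big]\xi_{j-1}.
$$

Each of the $k$ terms of (4.4) is thus a chain of width $s$.

Consider a word in $\mathcal L^k$. By (3.5), we have $\|x_j\|\le1$, $\|y_j\|\le1$ and

$$
\mathcal O_jy_j=T_{\ell_{j+1}}^T\cdots T_{\ell_k}^Tc,\qquad\tilde R_jx_j=T_{\ell_j}\hat R_{j-1}\xi_{j-1}.
$$

The numbers $h_j=y_j^T\mathcal O_j^T\hat R_j\xi_j$ therefore satisfy $h_0=h$ and $h_{j-1}-h_j=y_j^TW_jx_j$. Moreover $W_k=0$, because $H_k$ has one row. Hence

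$$
h-\hat h=\sum_{j<k}\big(\langle y_j,W_jx_j\rangle-\langle J_jy_j,J_jW_jx_j\rangle\big).
$$

We have $k\le C\Lambda$ and $\log(\nu|\mathcal L|)\le C\Lambda^3$. Lemma 4.1 and polarization bound the $j$th term by $C\Lambda^3s^{-1/2}\|W_j\|$.

By induction, $\tilde R_j=\mathcal R_jU_j$ for a matrix $U_j$ with orthonormal columns. Consequently

$$
\|W_j\|=\sigma_{s+1}(H_j)\le\sigma_{s+1}(\mathcal O_j^T\mathcal R_j),
$$

and (3.6) proves the estimate on $\mathcal L^k$. Finally, $h-\hat h$ belongs to $\mathcal E$ as a function of each duration. Applying (3.4) in each variable extends the estimate to all durations, at the cost of a factor at most $e$. ∎

#### 4.2.1 Error bound

**Theorem 4.2.** Let Assumption 2.1 hold and let $\beta\ge1$. For all sufficiently small $\varepsilon$, all integers $s\ge1$ and all $\Sigma\in\mathcal S$, there is an LSS $\hat\Sigma$ of order at most $C\Lambda^9s$ with

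$$
\|\Sigma-\hat\Sigma\|_\mu\le C\varepsilon+C\Lambda^9\max\{1,Z(\beta)\}^{N/2}s^{-\beta-1/2}. \tag{4.5}
$$

**Proof of Theorem 4.2.** *Approximation of the kernels.* By (2.1), $\|\mathcal G_k\|\le C\rho^k$. Discarding the terms with $k>N$ costs at most $C\varepsilon$.

In the remaining kernels, replace each exponential by $S$. For $\mathcal G_{-1}$ this costs at most $\varepsilon$, by the $L_1$ estimate in Lemma 3.1. For $k\ge0$, replace the factors one at a time. Use the $L_2$ estimate for the two outer factors and the uniform estimate for the inner ones. For small $\varepsilon$ we have $\|T_\ell\|\le(1+\rho)/2$, so the cost is at most $C\varepsilon(k+2)((1+\rho)/2)^k$. These costs sum to at most $C\varepsilon$.

Now expand the two outer factors $S$. Each entry of the modified kernel (2.1) becomes a sum of terms

$$
f_{l'}(t)\,\big(c^TT_{\ell_k}\cdots T_{\ell_1}b\big)\,f_l(\tau), \tag{4.6}
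$$

where $c^T$ is a row of $\mathbf CR_{l'}$ and $b$ is a column of $\mathbf K_{i_0}R_l\mathbf B_q$. Both have norm at most $C$. Counting over $k,l,l',q,i_0$ and the input and output channels gives at most $CNd^2\le C\Lambda^5$ terms.

For $k\ge1$, normalize $b$ and $c$ and replace the middle factor by the chain from Lemma 4.2. For $k=0$ that factor is a constant and is kept. Since $\|f_l\|_{L_2}\le C$, the resulting operator satisfies (4.5) for every signal with dwell time $\mu$.

*Realization.* Consider one term (4.6), with middle factor replaced by $M_k(\ell_k)\cdots M_1(\ell_1)$. We realize it with stages $0,\dots,k+1$, each having a state matrix of the form $I\otimes F$.

Stage $0$ is $\mathbb R^d$. It receives the relevant input through $g$ in mode $q$, and no input in other modes. At a switch its content $x$ is erased. If the increment is $i_0$, the vector $x_lg$ is passed to stage $1$. Otherwise zero is passed.

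Stage $j$, $1\le j\le k$, starts from a vector $\xi\otimes g$ and reaches $\xi\otimes f(t)$ after time $t$. By admissibility, $M_j(i,t)=\sum_lf_l(t)M_{j,i,l}$. Hence there is a linear map, depending on $i$ but not on $t$, with

$$
\xi\otimes f(t)\ \longmapsto\ \big(M_j(i,t)\xi\big)\otimes g .
$$

This is the coupling from stage $j$ to stage $j+1$ at a switch with increment $i$.

Stage $k+1$ is $\mathbb R^d$. Its $l'$th coordinate is added to the relevant output, and its content is erased at the next switch. For $k=0$ the constant middle factor is included in the output matrix.

This realizes the term with at most $C\Lambda^4s$ states. The modified $\mathcal G_{-1}$ is realized by $I_m\otimes F$ with zero coupling matrices. The parallel connection of all these systems has order at most $C\Lambda^9s$. ∎

**Theorem 4.3.** Let Assumption 2.1 hold, and suppose that $Z(1)\le1$, that is, $\beta_*\ge1$. Then, for every $\delta>0$ and all $r\ge2$,

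$$
c_\delta\,r^{-\beta_*-1/2-\delta}\le E_r\le C(\log r)^C\,r^{-\beta_*-1/2}.
$$

In particular,

$$
\lim_{r\to\infty}\frac{\log(1/E_r)}{\log r}=\beta_*+\frac12 .
$$

If instead $Z(1)>1$, the lower bound remains valid, and $E_r\le C(\log r)^Cr^{-\alpha_0}$ with

$$
\alpha_0=\frac32\cdot\frac{\log(1/Z(0))}{\log(Z(1)/Z(0))}>0 .
$$

**Proof of Theorem 4.3.** The lower bound is Theorem 4.1. The gains of the systems in $\mathcal S$ are uniformly bounded, so it suffices to prove the upper bounds for large $r$. Apply Theorem 4.2 with $s=\lfloor r/(C\Lambda^9)\rfloor$.

If $\beta_*\ge1$, take $\beta=\beta_*$ and $\varepsilon=r^{-\beta_*-1/2}$. Then $Z(\beta)=1$, and (4.5) gives the claim.

Otherwise take $\beta=1$ and $\varepsilon=r^{-\alpha_0}$. Since $Z(0)=\rho^2$, we have $Z(1)^{N/2}\le C\varepsilon^{-\log Z(1)/\log(1/Z(0))}=Cr^{3/2-\alpha_0}$. Again (4.5) gives the claim. ∎

#### 4.2.2 Stability preservation

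**Corollary 4.1.** The reduced model in Theorem 4.2 can be chosen so that $\|\hat x(t)\|\le e^{-at/2}\|\hat x(0)\|$ for zero input, every initial state and every switching signal, with no dwell time condition.

**Proof of Corollary 4.1.** Its state matrices satisfy $\hat A_q+\hat A_q^T\preceq-aI$. Multiply the coordinates of every stage $j$ by $\delta^j$. This leaves the state matrices and the input-output map unchanged, and multiplies the coupling matrices by $\delta$. For small $\delta>0$ they are contractions. ∎

## 5 Examples

### 5.1 Uniform damping with at least three modes

Let $\mathcal A=\{-aI_n:n\ge1\}$, $D\ge3$ and $\rho=\kappa e^{-a\mu}<1$. Then $Z(\beta)=\rho^2\Delta^\beta$, so

$$
\beta_*=\frac{2(a\mu-\log\kappa)}{\log(D-1)} .
$$

Here the rate can be found for every dwell time with $\rho<1$. It shows that the formula of Theorem 4.3 cannot hold without some restriction.

**Proposition 5.1.** For this class, $E_r=r^{-\min\{2\beta_*,\,\beta_*+1/2\}+o(1)}$.

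**Proof of Proposition 5.1.** *Upper bound.* We may take $d=1$ and $S(t)=e^{-at}I$. Then (4.3) equals $e^{-a\sum_j(t_j-\mu)}h_0(i_1,\dots,i_k)$. By [11], a tensor has a chain representation whose width is the largest rank of its unfoldings, that is, of the matrices obtained by separating the first $j$ indices from the rest. With $n=\Delta^{k/2}$, the exact function thus has width at most $n$.

Separate the first $j_0=\lfloor k/2\rfloor$ indices. The entries of this unfolding are $\rho^k=n^{-\beta_*}$ times inner products of vectors of norm at most one. For $k\le N$, the Johnson–Lindenstrauss lemma and polarization give an entrywise $\varepsilon$-approximation of rank $s\le Ck\rho^{2k}/\varepsilon^2$.

At any $j\le j_0$, the unfolding of this approximation has rank at most $\min\{\Delta^j,s\Delta^{j_0-j}\}\le\sqrt{sn}$. Symmetrically, the rank is at most $C\sqrt{sn}$ for $j>j_0$. We therefore need width at most

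$$
C\sqrt k\,\min\{n,\ n^{1/2-\beta_*}/\varepsilon\},\qquad\text{where }n\le C\varepsilon^{-1/\beta_*}.
$$

The minimum is at most $\varepsilon^{-1/(\beta_*+1/2)}$ if $\beta_*\ge1/2$, and at most $C\varepsilon^{-1/(2\beta_*)}$ otherwise. The assembly in the proof of Theorem 4.2 adds only powers of $\Lambda$.

*Lower bound.* In view of Theorem 4.1, it remains to obtain the exponent $2\beta_*$. Take $\Sigma_k$ with $A=-a$, $b=1$ and all durations equal to $\mu$. Replace its middle coupling $\kappa I$ by $\kappa$ times an arbitrary diagonal sign matrix. The $n=\Delta^k$ diagonal test values in (4.1) become $\pm c_0n^{-\beta_*}$, with arbitrary signs.

For a model of order $r$, these values are polynomials of degree at most $4k+3$ in $v\le2D^2r^2$ variables. The variables are the entries of the matrices $\hat K_{q,q'}$ and $e^{\hat A_q\mu}$, of the states produced by the input, and of the final functionals. Warren's theorem [19] states that $n\ge v$ polynomials of degree at most $\delta$ in $v$ real variables have at most $(4e\delta n/v)^v$ strict sign patterns.

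If $E_r<c_0n^{-\beta_*}$, all $2^n$ patterns occur, which forces $n\le Cr^2k$. Choosing the least $k$ that violates this inequality gives $E_r\ge c(r^2\log r)^{-\beta_*}$. ∎

**Proposition 5.2.** For this class there is a sequence of systems and of orders $r\to\infty$ for which the balanced truncation of [1] has error at least $c\,r^{-\beta_*}$.

**Proof of Proposition 5.2.** Take $\Sigma_k$ with $A=-a$ and $b=1$. The reachability Gramians of [1] solve

$$
A_q\mathcal P_q+\mathcal P_qA_q^T+\sum_{q'\ne q}K_{q',q}\mathcal P_{q'}K_{q',q}^T+B_qB_q^T=0 .
$$

They are the same in all modes and are block diagonal. The block on stage $j$ is

$$
(2a)^{-1}\big(\kappa^2/(2a)\big)^j\Delta^{\max\{j-k,0\}}I .
$$

The observability block on stage $j$ equals the reachability block on stage $2k+1-j$. The smallest singular value thus belongs exactly to stages $k$ and $k+1$.

Truncation to order $r=2(1+\Delta+\dots+\Delta^{k-1})$ removes these two stages, and the reduced output is zero. By (4.1), the error is at least $c_0\rho^{2k}\ge c\,r^{-\beta_*}$. ∎

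For $\beta_*\ge1/2$, this exceeds the optimal error by a factor $r^{1/2-o(1)}$.

### 5.2 Symmetric modes

Let $\mathcal A$ consist of all symmetric matrices $A\preceq-aI$, with no bound on their stiffness. In this subsection, write $\tau=a\mu$.

**Proposition 5.3.**

1. For $\kappa=1$, we have $\beta_*\ge1$ if $\tau\ge\max\{1,\frac12\log(D-1)\}$. For $D=2$ it suffices that $\tau\ge1/4$.
2. For fixed $D$ and $\kappa$, we have $\beta_*\sim2\tau/\log\tau$ as $\tau\to\infty$.

**Proof of Proposition 5.3.** After diagonalizing $A$, a one-interval Gramian is $MM^T$ with $M=[b_\lambda e^{-\lambda t}\sqrt{\pi_t}]$, where $\lambda\ge a$ and $t\ge\mu$.

*Part 1.* Write $\lambda=ae^x$ and $t=\mu e^y$. Then $e^{-\lambda t}=\Psi(x+y)$, where for $z\ge0$,

$$
\Psi(z)=\exp(-\tau e^z)=\int_0^\infty(1-z/v)_+\,v\Psi''(v)\,dv .
$$

The function $(1-|z|/v)_+$ is the Fourier transform of a probability density. The matrix $[b_\lambda(1-(x+y)/v)_+\sqrt{\pi_t}]$ is therefore an average of rank-one matrices of trace norm one. It follows that

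$$
\operatorname{tr}P^{1/2}\le\int_0^\infty v|\Psi''(v)|\,dv=
\begin{cases}e^{-\tau},&\tau\ge1,\\[1mm] \dfrac2e\Big(1+\log\dfrac1\tau\Big)-e^{-\tau},&\tau<1.\end{cases}
$$

The first case gives $Z(1)\le\Delta e^{-2\tau}$. The second expression is less than $0.98$ at $\tau=1/4$, and $Z(1)$ is nonincreasing in $\mu$.

*Part 2.* Constants in this part depend only on $D$ and $\kappa$. Put $x=(\lambda-a)\mu$ and $y=a(t-\mu)$, so that

$$
e^{-\lambda t}=e^{-\tau}e^{-x-y}e^{-xy/\tau}.
$$

Let $J=\min\{n,\sqrt{\tau n}/e\}$. Replace the kernel by zero outside $[0,J]^2$. Inside, replace its last factor by the first $n$ Taylor terms. This approximation has rank at most $n$ and uniform error at most $e^{-\tau-J}$. Hence $\sigma_{n+1}(M)\le e^{-\tau-J}$. Summing over $n$ gives

$$
\operatorname{tr}P^\gamma\le Ce^{-2\gamma\tau}\big(\gamma^{-1}+\tau^{-1}\gamma^{-2}\big).
$$

For $1+\beta\le\tau$ we obtain

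$$
\log Z(\beta)\le-2\tau+(1+\beta)\big(\log(1+\beta)+C\big). \tag{5.1}
$$

Conversely, take $x,y\in\{0,1/n,\dots,(n-1)/n\}$ with uniform weights. Up to diagonal factors, $M$ is a Vandermonde matrix whose nodes are separated by at least $1/(e\tau n^2)$. Thus

$$
|\det M|^{1/n}\ge n^{-1}e^{-\tau-2}(e\tau n^2)^{-(n-1)/2}.
$$

The arithmetic-geometric mean inequality gives $\operatorname{tr}P^\gamma\ge n|\det M|^{2\gamma/n}$. For $\tau\ge2$, it follows that

$$
\log Z(\beta)\ge-2\tau+(1+\beta)\log n-Cn\log(\tau n). \tag{5.2}
$$

Take $n=\lceil\tau/\log^2\tau\rceil$ and fix $\delta\in(0,2)$. For large $\tau$, the bound (5.1) is negative at $\beta=(2-\delta)\tau/\log\tau$, and the bound (5.2) is positive at $\beta=(2+\delta)\tau/\log\tau$. ∎

The algebraic rate persists when the original state is continuous at the switching times.

**Corollary 5.1.** For two symmetric modes, define $E_r^I$ as $E_r$, with the original systems restricted to identity coupling matrices. For every $\mu>0$, the lower and upper limits of $\log(1/E_r^I)/\log r$ are positive and finite. Both are $(2+o(1))\tau/\log\tau$ as $\tau\to\infty$.

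**Proof of Corollary 5.1.** The upper bounds of Theorem 4.3 apply with $\kappa=1$.

For the lower bound, take $\Sigma_k$ with $D=2$ and $\kappa=1/2$, and denote its matrices by $A,B,C,K$. Replace $K$ by the symmetric contraction $K'=K+K^T$. The test values do not change, since the last stage can be reached in $2k+1$ switches only by moving forward each time. Put

$$
U_1=\begin{bmatrix}I\\0\end{bmatrix},\qquad U_2=\begin{bmatrix}K'\\(I-K'^2)^{1/2}\end{bmatrix}.
$$

These are isometries with $U_1^TU_2=U_2^TU_1=K'$. For $\lambda\ge a$, consider the modes

$$
A_q=U_qAU_q^T-\lambda(I-U_qU_q^T),\qquad B_q=U_qB,\qquad C_q=CU_q^T,
$$

with identity coupling. As $\lambda\to\infty$, we have $e^{A_qt}\to U_qe^{At}U_q^T$ for $t>0$. The finitely many test values converge to (4.1). Hence $E_r^I$ satisfies the lower bound of Theorem 4.1 for $\kappa=1/2$. Proposition 5.3 gives the same asymptotics for both values of $\kappa$. ∎

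## 6 Conclusion

For the classes of switched systems in Assumption 2.1 and sufficiently long dwell times, we have found the exact exponent of the optimal worst-case reduction error. It is determined by the Gramians of one dwell interval. Accuracy $\varepsilon$ requires $\varepsilon^{-2/(2\beta_*+1)+o(1)}$ states in the worst case, although each mode alone needs only $O(\log^2(1/\varepsilon))$. The optimal exponent is attained by reduced models that are stable under arbitrary switching, and balanced truncation with coupled Lyapunov Gramians does not attain it in general.

These statements are uniform in the original dimension, and a particular system may converge faster. Procedure 4.1 carries large logarithmic factors and is not proposed as a practical algorithm. For $\beta_*<1$, we have determined the exact exponent only in the example of Section 5.1.
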